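# A short proof that CAKKT implies AKKT in nonlinear semidefinite and symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate complementarity in nonlinear semidefinite programming can be measured by pairing the eigenvalues of the constraint with those of a multiplier (AKKT), or by their Jordan product (CAKKT). Andreani, Fukuda, Haeser, Santos and Secchin proved that, for continuously differentiable data, every feasible point satisfying CAKKT satisfies AKKT. We give a short proof that uses only the spectral theorem and compactness. It diagonalizes the difference between the multiplier and the constraint, whose positive and negative parts have their eigenvectors already paired. No constraint qualification or bound on the multipliers is assumed, and the argument applies to every symmetric cone. We also include a brief proof that feasible limit points of a safeguarded Augmented Lagrangian method satisfy CAKKT under a generalized Łojasiewicz inequality.

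**Keywords** Nonlinear semidefinite programming · Symmetric cones · Sequential optimality conditions · Natural residual · Augmented Lagrangian method

**Mathematics Subject Classification** 90C22 · 90C30 · 90C46

## 1 Introduction

Sequential optimality conditions describe the limit points of an algorithm even when its multiplier estimates diverge. Two widely used ones are the Approximate-KKT (AKKT) condition [1] and the Complementarity-AKKT (CAKKT) condition [2]. The first was extended to nonlinear semidefinite programming (NSDP) in [3], and both were extended to symmetric cones in [4]. In nonlinear programming it is immediate that CAKKT implies AKKT. In NSDP it is not, because AKKT also requires eigenvectors of the multipliers to converge to eigenvectors of the limiting constraint matrix.

Our aim is to simplify the proof of this implication, which is the main theorem of Andreani, Fukuda, Haeser, Santos and Secchin [5, Theorem 3]. Their proof selects a subsequence on which as many eigenvalues of the multiplier as possible tend to zero, and truncates those eigenvalues. It shows that the remaining eigenvectors approach the kernel of the constraint, and completes their limits to an eigenbasis. Finally, it rebuilds the eigenbases of the truncated multipliers to match. For general symmetric cones, [5, Theorem 4] obtains the implication by assuming convergence of the Jordan frames.

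The implication has since been invoked for sequential quadratic programming [6] and for second-order conditions [7]. Related conditions for general cones are developed in [8]. The closest later work is [9], which treats Jordan-product complementarity and algorithms over all symmetric cones. We had access only to its abstract, so our comparison of proofs is with [5], and we claim no priority for the statements about symmetric cones.

In this paper we replace the multiplier $\mu$ by $[\mu-g(x)]_+$ and the constraint value $g(x)$ by $[g(x)-\mu]_+$. These two matrices share an eigenbasis and are exactly complementary. They differ from $\mu$ and $g(x)$ by one and the same matrix, and a single Rayleigh quotient shows that this matrix tends to zero. Thus the eigenvalues need not be classified by their asymptotic behavior, and no basis has to be completed or rebuilt.

The ingredients are known. The common difference is the natural residual of complementarity theory [10, 11], and the same splitting serves as an approximate projection onto complementary pairs in work of Hou, Peng and Ding (see [12, Sect. 1]). Our estimate adapts the eigenvector argument behind the square-root inequality of Powers and Størmer [13]; see also [14, Sect. X.1]. The view of AKKT as exact complementarity for a perturbed constraint appears in [15, Sect. 4]. Our contribution is to combine these ideas into a direct proof, which invokes none of these results.

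Section 2 contains the proof for NSDP, followed by its extension to symmetric cones. Section 3 treats the Augmented Lagrangian method, and Sect. 4 closes the paper.

## 2 Complementarity measures and the natural residual

We study the problem

$$
\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K. \tag{NSCP}
$$

Here $\mathcal K$ is the self-dual cone of squares of a Euclidean Jordan algebra $(\mathcal E,\circ)$ of rank $r$ with unit $e$, whose inner product satisfies $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$. The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathcal E$ are continuously differentiable. The Lagrangian is $\mathcal L(x,\mu):=f(x)-\langle g(x),\mu\rangle$, so that $\nabla_x\mathcal L(x,\mu)=\nabla f(x)-Dg(x)^*\mu$.

By the spectral theorem [16, Theorem III.1.2], each $a\in\mathcal E$ can be written as $a=\sum_{i=1}^r\lambda_i(a)c_i(a)$. The real eigenvalues $\lambda_i(a)$ are unique up to order. The $c_i(a)$ form a *Jordan frame*, that is, they are $r$ nonzero idempotents with pairwise product zero and sum $e$.

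NSDP is the case $\mathcal E=\mathbb S^m$, $\mathcal K=\mathbb S^m_+$, with $a\circ b=(ab+ba)/2$ and $\langle a,b\rangle=\operatorname{Tr}(ab)$. Then $r=m$, and a Jordan frame is a family $c_i=v_iv_i^T$ with $v_1,\dots,v_m$ orthonormal.

We write $\|a\|$ for the norm given by the inner product, $\|a\|_\infty:=\max_i|\lambda_i(a)|$, and $[a]_+:=\sum_i[\lambda_i(a)]_+c_i(a)$, where $[t]_+:=\max\{t,0\}$. Thus $[a]_+$ is the projection of $a$ onto $\mathcal K$, and

$$
a=[a]_+-[-a]_+,\qquad [a]_+\circ[-a]_+=0. \tag{1}
$$

**Definition 1** ([4, 5]) Let $x^*$ be feasible. For sequences $x^k\to x^*$ and $\{\mu^k\}\subset\mathcal K$, consider the conditions

$$
\nabla_x\mathcal L(x^k,\mu^k)\to0, \tag{2}
$$

$$
\lambda_i(g(x^*))>0\ \Rightarrow\ \lambda_i(\mu^k)\to0,\qquad i=1,\dots,r, \tag{3}
$$

$$
c_i(\mu^k)\to c_i(g(x^*)),\qquad i=1,\dots,r, \tag{4}
$$

$$
g(x^k)\circ\mu^k\to0. \tag{5}
$$

The point $x^*$ satisfies *AKKT* if some such sequences satisfy (2), (3) and (4) for some spectral decompositions of $\mu^k$ and $g(x^*)$. It satisfies *CAKKT* if some such sequences satisfy (2) and (5).

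We need one estimate. For real numbers $y$ and $\mu$, the quantities $u$ and $w$ below are $\min\{y,\mu\}$ and $\max\{y,\mu\}$. The proof rests on the fact that the identity $y\mu=uw$ survives for the Jordan product.

**Lemma 1** *Let $y,\mu\in\mathbb S^m$ and $\delta\ge0$ satisfy $y+\mu+\delta I\in\mathbb S^m_+$. Then the matrix $u:=\mu-[\mu-y]_+=y-[y-\mu]_+$ satisfies*

$$
\|u\|_\infty\le\delta+\|y\circ\mu\|_\infty^{1/2}.
$$

*Proof* Put $p:=[\mu-y]_+$, $q:=[y-\mu]_+$ and $w:=u+p+q$. By (1) we have $\mu=u+p$, $y=u+q$ and $p\circ q=0$. Hence $y\circ\mu=u\circ w$.

Let $uv=tv$ with $v$ a unit vector, and put $s:=v^Twv$. The matrices $w-u=p+q$ and $w+u+\delta I=y+\mu+\delta I$ are positive semidefinite, so $s\ge t$ and $s\ge-t-\delta$. Therefore $s\ge|t|-\delta$, and

$$
|t|\,(|t|-\delta)\le|ts|=|v^T(u\circ w)v|\le\|y\circ\mu\|_\infty .
$$

Either $|t|\le\delta$, or the left-hand side is at least $(|t|-\delta)^2$. The bound follows in both cases. □

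**Theorem 1** ([5, Theorem 3]) *For $\mathcal K=\mathbb S^m_+$, every CAKKT point of (NSCP) is an AKKT point.*

*Proof* Let $x^*$ be feasible, and let $x^k\to x^*$ and $\mu^k\in\mathcal K$ satisfy (2) and (5). Define

$$
\tilde\mu^k:=[\mu^k-g(x^k)]_+\in\mathcal K .
$$

Since $g(x^*)+\mu^k\in\mathcal K$, Lemma 1 applies with $y=g(x^k)$, $\mu=\mu^k$ and $\delta=\|g(x^k)-g(x^*)\|_\infty$. It gives $u^k:=\mu^k-\tilde\mu^k\to0$. As $\{Dg(x^k)\}$ is bounded, (2) holds for $\tilde\mu^k$.

Take a spectral decomposition $\mu^k-g(x^k)=\sum_i\eta_i^kc_i^k$. Then

$$
\tilde\mu^k=\sum_i[\eta_i^k]_+c_i^k,\qquad \sum_i[-\eta_i^k]_+c_i^k=g(x^k)-u^k\to g(x^*).
$$

The numbers $[-\eta_i^k]_+$ are bounded, being the eigenvalues of a convergent sequence, and the set of orthonormal bases is compact. So along a subsequence the frames $(c_i^k)$ converge to a Jordan frame $(c_i)$, and each $[-\eta_i^k]_+$ has a limit $\lambda_i$. Hence $g(x^*)=\sum_i\lambda_ic_i$ is a spectral decomposition, and (4) holds for $\tilde\mu^k$. If $\lambda_i>0$, then eventually $\eta_i^k<0$, so the corresponding eigenvalue $[\eta_i^k]_+$ of $\tilde\mu^k$ is zero. This proves (3). □

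The eigenvalues of $\tilde\mu^k$ in (3) are eventually equal to zero, and the eigenbases themselves converge. Hence the proof also yields AKKT in the original form of [3].

Matrices entered only through the quotient $v^Tav$ and through compactness. Both have counterparts in $\mathcal E$, so the two hypotheses on frames in [5, Theorem 4] can be dropped.

**Theorem 2** *For every symmetric cone $\mathcal K$, every CAKKT point of (NSCP) is an AKKT point.*

*Proof* Let $t$ be an eigenvalue of $u\in\mathcal E$ and $c$ the corresponding member of a Jordan frame, so that $u\circ c=tc$. Put $\ell(a):=\langle a,c\rangle/\langle c,c\rangle$. Self-duality gives $\ell\ge0$ on $\mathcal K$, and associativity of the inner product gives

$$
\ell(e)=1,\qquad \ell(u\circ a)=t\,\ell(a),\qquad \ell(u)=t .
$$

Also $|\ell(a)|\le\|a\|_\infty$, because $\|a\|_\infty e\pm a\in\mathcal K$. Thus the proof of Lemma 1 holds with $\ell(a)$, $e$ and $\mathcal K$ in place of $v^Tav$, $I$ and $\mathbb S^m_+$.

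Next, a nonzero idempotent $c$ satisfies $\|c\|^2=\langle e,c\rangle\le\|e\|\|c\|$ and $\|c\|=\|c\circ c\|\le\beta\|c\|^2$, where $\beta$ is the norm of the bilinear map $\circ$. So $1/\beta\le\|c\|\le\|e\|$. The equations defining a Jordan frame pass to limits, and therefore the set of ordered frames is compact. Moreover, $\|a\|^2=\sum_i\lambda_i(a)^2\|c_i(a)\|^2$ shows that $\|a\|$ and $\|a\|_\infty$ agree up to constant factors. The proof of Theorem 1 now applies, with frames in place of orthonormal bases. □

Both our proof and that of [5] modify the multipliers. The next example shows that this cannot be avoided.

*Example 1* Take $f\equiv0$, $g\equiv\operatorname{diag}(1,2)$, $x^k=x^*$ and $\mu^k=\frac1k\begin{pmatrix}1&1\\1&1\end{pmatrix}$. Then (2) and (5) hold. Both $g(x^*)$ and $\mu^k$ have simple eigenvalues, and their frames are constant and different, so (4) fails along every subsequence. Our construction gives $\tilde\mu^k=0$ for $k\ge2$, which satisfies (2)–(4).

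## 3 Global convergence of an Augmented Lagrangian algorithm

The main application in [5] is that a safeguarded Augmented Lagrangian method produces CAKKT points [5, Theorem 5]. The proof there takes a key estimate from the proof of [3, Theorem 4.2]. For completeness we give a self-contained version, in which (1) replaces the eigenvalue computations. The use of the Łojasiewicz inequality follows [2, 3]; see also [8, 9].

**Algorithm 1** Fix $\rho_1>0$, $\tau\in(0,1)$, $\gamma>1$, $M>0$, $\bar\mu^1\in\mathcal K$ and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:

(i) Find $x^k$ such that $\|\nabla_x\mathcal L(x^k,\mu^k)\|\le\varepsilon_k$, where $\mu^k:=[\bar\mu^k-\rho_kg(x^k)]_+$.

(ii) Put $V^k:=(\mu^k-\bar\mu^k)/\rho_k$. Keep $\rho_{k+1}:=\rho_k$ if $k>1$ and $\|V^k\|\le\tau\|V^{k-1}\|$. Otherwise put $\rho_{k+1}:=\gamma\rho_k$.

(iii) Let $\bar\mu^{k+1}$ be the projection of $\mu^k$ onto $\{\mu\in\mathcal K:\|\mu\|_\infty\le M\}$.

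Infeasibility is measured by $P(x):=\|[-g(x)]_+\|^2$, the squared distance from $g(x)$ to $\mathcal K$. Its gradient is $\nabla P(x)=-2Dg(x)^*[-g(x)]_+$.

**Assumption 1** (Generalized Łojasiewicz inequality at a feasible point $x^*$) There is a function $\phi$ with $\phi(x)\to\phi(x^*)=0$ as $x\to x^*$, such that $P(x)\le\phi(x)\|\nabla P(x)\|$ near $x^*$.

**Theorem 3** *Let $\mathcal K$ be a symmetric cone. Every feasible limit point $x^*$ of the iterates of Algorithm 1 at which Assumption 1 holds satisfies CAKKT, and hence AKKT.*

*Proof* We take limits along a subsequence with $x^k\to x^*$. Step (i) gives (2), and step (iii) gives a constant $C$ with $\|\bar\mu^k\|\le C$. For $a=\bar\mu^k-\rho_kg(x^k)$ we have $[a]_+=\mu^k$ and $[-a]_+=\mu^k-a=\rho_k(V^k+g(x^k))$. Thus (1) yields

$$
g(x^k)\circ\mu^k=-V^k\circ\mu^k=-V^k\circ\bar\mu^k-\rho_k\,V^k\circ V^k .
$$

Since $\rho_k\ge\rho_1$, condition (5) follows once we show that $\sqrt{\rho_k}\,V^k\to0$.

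If $\{\rho_k\}$ is bounded, the test in step (ii) succeeds at all but finitely many iterations. Then $V^k\to0$, which suffices.

Otherwise $\rho_k\to\infty$. Put $h^k:=[-g(x^k)]_+$. The projection is nonexpansive and positively homogeneous, so $\|\mu^k-\rho_kh^k\|\le C$. By (2), $Dg(x^k)^*\mu^k$ is bounded, and hence so is $\rho_k\nabla P(x^k)=-2Dg(x^k)^*(\rho_kh^k)$. Assumption 1 now gives

$$
\rho_k\|h^k\|^2=\rho_kP(x^k)\le\phi(x^k)\|\rho_k\nabla P(x^k)\|\to0 .
$$

Consequently $\sqrt{\rho_k}\,\|V^k\|\le\sqrt{\rho_k}\,\|h^k\|+2C/\sqrt{\rho_k}\to0$. This proves CAKKT, and Theorem 2 gives AKKT. □

## 4 Final remarks

The passage from CAKKT to AKKT has two obstacles: the multipliers may be unbounded, and their eigenvectors need not align with those of the constraint. Lemma 1 removes the first, because its bound does not involve $\|\mu\|$. The choice $\tilde\mu^k=[\mu^k-g(x^k)]_+$ removes the second, because one spectral decomposition then serves both the multiplier and the constraint. This multiplier is also computable from the current primal-dual pair, whereas the truncation in [5] depends on which eigenvalues vanish in the limit.
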